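# Fractional Global Routing in Few Rounds When Most Nets Are Short and Solved Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vygen's approximation scheme for fractional global routing with coupling, delay bounds and power consumption computes its Steiner trees one after another. We show when these computations can be grouped into few parallel rounds. Suppose that all but $\kappa$ nets have an exact Steiner tree oracle and each use at most $h$ edges on average in some optimum solution. Under Vygen's normalization, a randomized algorithm then attains his guarantee with high probability, with the same order of oracle calls, in $O((h+\kappa)/\epsilon^2)$ rounds up to logarithmic factors. A second version also parallelizes the price updates, at the cost of more calls. For fixed accuracy and polynomially many oracle calls, neither $h$ nor $\kappa$ can be improved in this bound by more than logarithmic factors.

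## 1 Introduction

A global router has to connect millions of nets, and it spends most of its time computing Steiner trees. Most nets are short and have few pins, so an optimum tree for any one of them is easy to find. It is natural to compute many such trees at once.

The obstacle is that the nets interact through prices. For $k$ nets and $m$ constraints, the approximation scheme of Vygen [2004] makes $O(\epsilon^{-2}\log m)$ sweeps over the nets and changes the prices after every tree. Its $O(k\epsilon^{-2}\log m)$ tree computations therefore form one chain. Nets that are routed simultaneously may all choose the same cheap edge. This can happen even if all trees are short, because an edge may lie within reach of very many nets.

We describe a randomized algorithm whose chain length is governed by the size of the trees. Assume that all but $\kappa$ nets can be solved exactly and need at most $h$ edges each. Under the normalization of Vygen's scheme, the algorithm keeps his approximation ratio and his $O(k\epsilon^{-2}\log m)$ tree computations, but arranges them in
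$$O\big((h\log(m/\epsilon)+\kappa+1)\,\epsilon^{-2}\log m\big)$$
rounds. The other $\kappa$ nets may be long and may be solved approximately. For $\kappa=k$ this is the old bound. If $h$, $\kappa$ and $1/\epsilon$ are polylogarithmic, then so is the number of rounds. We also prove a version without the normalization and with no bound on the widths of the short nets.

Section 2 fixes the model and reviews earlier work. The algorithm and the main theorem are in Section 3. In Section 4 we parallelize the computation between rounds. Section 5 shows that the restrictions on tree size and on exactness are both needed, and Section 6 lists what remains open.

## 2 Global Routing with a Steiner Tree Oracle

We use the data of Vygen [2004]. A graph $G$ has capacities $u(e)>0$, and each net $i\in\{1,\dots,k\}$ has a family $\mathcal Y_i$ of feasible trees. Only the edge set of a tree matters. On edge $e$, net $i$ has width $w(i,e)$ and capacitance $l(e,i)$. It may take extra space $s(e,i)$ to lower its capacitance by $v(e,i)\le l(e,i)$. Delays and power are controlled by a family $\mathcal M$ of sets of nets, with weights $c(M,i)$ and bounds $U(M)>0$. All data are nonnegative.

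The edges and the members of $\mathcal M$ are the *resources*. Let $m\ge3$ be their number. A *wire* is a pair $f=(e,\delta)$ with $\delta\in\{0,1\}$. For net $i$ it has the usage vector $a_i(f)\in\mathbb R^m_+$ with entries
$$\frac{w(i,e)+\delta s(e,i)}{u(e)}\ \text{ at } e,\qquad \frac{c(M,i)\,(l(e,i)-\delta v(e,i))}{U(M)}\ \text{ at each } M\ni i,$$
and zero elsewhere. A *route* of net $i$ is a set $S=\{(e,\delta_e):e\in E(Y)\}$ with $Y\in\mathcal Y_i$. Its usage is $b(S):=\sum_{f\in S}a_i(f)$.

**FRACTIONAL GLOBAL ROUTING PROBLEM**

*Instance:* The data above, with each $\mathcal Y_i$ given by an oracle.

*Task:* Find a probability distribution $x_i$ on the routes of each net $i$, minimizing
$$\operatorname{load}(x):=\Big\|\sum_i \mathbb E_{S\sim x_i}\,b(S)\Big\|_\infty .$$

This is the linear program (3) of Vygen [2004]. His variable $x_{i,Y}$ is the probability of the tree $Y$, and $y_{e,i}$ is that of the wire $(e,1)$. Conversely, one can draw $Y$ according to $x$ and set $\delta_e=1$ with probability $y_{e,i}/\sum_{Y':e\in E(Y')}x_{i,Y'}$. We write $\lambda^*$ for the optimum load.

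A *$\sigma$-approximate oracle* is a fixed measurable map from nonnegative edge lengths to feasible trees whose length is at most $\sigma$ times the minimum. It is *exact* if $\sigma=1$. One call also handles nonnegative lengths on wires: give each edge the length of its shorter wire. A *round* is a set of calls that are all specified before any of them is answered.

The input labels each net as *small* or *large* and includes numbers $h\ge0$ and $K\ge1$. We assume:

- **(A1)** Small nets have exact oracles, and large nets have $\sigma$-approximate oracles.
- **(A2)** In some optimum solution $x^*$, the route of each small net has expected size at most $h$.
- **(A3)** Any choice of one route per large net uses at most $K\lambda^*$ of every resource in total.

Note that (A2) allows $\mathcal Y_i$ to contain all Steiner trees of the net, however long. We count operations on real numbers, including exponentials and random draws, at unit cost.

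Let us compare this setting with earlier work. Müller, Radke and Vygen [2011] extended Vygen's theorem to general min-max resource sharing with no bound on the width. Blankenburg [2022] reduced their number of calls to $O((k+m)\epsilon^{-2}\log m)$ and proved this optimal within a natural class of algorithms. Both bounds are for sequential algorithms. Müller, Radke and Vygen also let several threads work with outdated prices, rejecting a route that has become too expensive. We use the same idea and add a worst-case bound on the number of rounds.

The decomposition methods of Grigoriadis and Khachiyan [1994,1996] and of Plotkin, Shmoys and Tardos [1995] can query all nets simultaneously. Their round bounds are roughly proportional to $k$, to $m$, or to the width of the whole instance. Explicitly given packing programs can be approximated in polylogarithmic depth (Luby and Nisan [1993]; see Diakonikolas and Kornowski [2026] for recent progress), but that would mean listing the trees. Parallel methods for general convex functions (Carmon et al. [2023], Chakrabarty et al. [2023]) have round bounds that grow as a power of the dimension.

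The closest results concern multicommodity flows on paths with at most $h$ edges. Awerbuch, Khandekar and Rao [2012] and Awerbuch and Khandekar [2009] need a number of rounds nearly linear in $h$ at fixed accuracy; see also Haeupler, Hershkowitz and Saranurak [2023]. These algorithms compute flows in an explicitly given graph. We know of no earlier bound of this kind for arbitrary families given by a minimization oracle.

## 3 Fractional Global Routing in Few Rounds

The algorithm has two parts. The first accepts or rejects proposed routes. It uses the packing and covering potentials of Young [2001], with step lengths scaled as in Garg and Könemann [1998] and proportional to an advantage as in boosting (Freund and Schapire [1997]). The second part proposes routes. It follows the perturbed leader of Kalai and Vempala [2005].

In a preliminary round we call each oracle with lengths $\|a_i(f)\|_1$ and obtain routes $S^0_i$. Let $C:=\sum_i\|b(S_i^0)\|_1$ and $\lambda_0:=C/m$. Then $\lambda_0\le\sigma\lambda^*$, and these routes form a solution $x^0$ of load at most $m\lambda_0$. We may assume $C>0$.

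The algorithm then runs in stages. A stage has an accuracy $0<\epsilon\le\frac18$ and the parameters
$$t:=\frac{1+2\ln m}{\epsilon},\quad L:=1+\ln\frac{2m}{\epsilon},\quad \rho:=\frac{\epsilon}{K},\quad n:=\Big\lceil\frac{8t(hL+K)}{\epsilon}\Big\rceil,\quad P:=2t(k+m).$$
It maintains a nondecreasing estimate $\lambda\ge\lambda_0$, prices $\omega_r$ (initially 1), and booked weights $t_i$ (initially 0). The *demand* of net $i$ is
$$d_i:=e^{-t_i}\,\|b(S^0_i)\|_1/C\quad\text{if }t_i<t,\qquad d_i:=0\quad\text{otherwise.}$$
Put $W:=\sum_r\omega_r$, $D:=\sum_id_i$, $p:=\omega/W$ and $q:=d/D$.

To *book* a route $S$ of net $i$ with weight $\theta$ means to add $\theta$ to $t_i$ and to multiply each $\omega_r$ by $e^{\theta b(S)_r/\lambda}$. The stage is *complete* once $D\le e^{-t}/m$. Each net then receives $S^0_i$ with the missing weight $(t-t_i)_+$, and its weights are divided by $\max\{t,t_i\}$. We call the result the *booked solution*.

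**Lemma 1.** *Suppose that every step is taken before completion, books only nets with $d_i>0$, raises each $t_i$ and $\ln\omega_r$ by at most 1, and does not increase $WD$. Then at all times*
$$\ln W\le(1+\epsilon)t,\qquad \sum_it_i+\sum_r\ln\omega_r\le P.\tag{1}$$
*On completion, the booked solution has load at most $(1+2\epsilon)\lambda$.*

**Proof:** Before each step we have $WD\le m$ and $D>e^{-t}/m$. After the step, therefore, $\ln W\le1+2\ln m+t=(1+\epsilon)t$. Together with $t_i\le t+1$ this gives (1).

Since $\lambda$ never decreases, the booked routes contribute at most $\lambda\ln\omega_r/t\le(1+\epsilon)\lambda$ to resource $r$. Since $t-t_i\le e^{t-t_i}$, the routes $S_i^0$ contribute at most $Ce^tD/t\le\lambda_0/t\le\epsilon\lambda$. □

For a route of net $i$ with usage $b$, define its *advantage* $\gamma$ and its weight $\theta$ by
$$\gamma:=\Big(1-\frac{p\cdot b}{\lambda q_i}\Big)_+,\qquad \theta:=\frac{\gamma}{1+\|b\|_\infty/\lambda},\tag{2}$$
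with $\gamma:=0$ if $q_i=0$.

**Lemma 2.** *Booking routes one at a time with the weights (2), until completion, satisfies the hypotheses of Lemma 1. The advantages of these routes sum to at most $P$.*

**Proof:** Let $\gamma>0$. The booking raises $t_i$ by $\theta$, and the largest increase of any $\ln\omega_r$ is $\gamma-\theta$. So $W$ is multiplied by at most
$$1+e^{\gamma-\theta}\theta\,\frac{p\cdot b}{\lambda}=1+e^{\gamma-\theta}(1-\gamma)\theta q_i\le1+\theta e^{-\theta}q_i .$$
The sum $D$ is multiplied by at most $1-(1-e^{-\theta})q_i\le1-\theta e^{-\theta}q_i$. Thus $WD$ does not increase. The second expression in (1) grows by at least $\gamma$, which gives the last claim. □

The next lemma controls the effect of outdated prices. If a price increase hits a randomly perturbed shortest route, then it also raises the expected minimum length. The proof shifts the noise only on the elements of one solution, as in Neu and Bartók [2016]. It is related to the isolating lemma of Mulmuley, Vazirani and Vazirani [1987].

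Let $\xi_f$ be independent exponential variables of mean 1, one for each wire. Let $\mathcal E$ be the event that all of them are at most $L-1$. There are at most $2m$ wires, so $\Pr[\mathcal E]\ge1-\epsilon$.

**Lemma 3.** *Fix a net and $\eta>0$. For wire lengths $\psi\ge0$ let*
$$g(\psi):=\mathbb E\min_S\sum_{f\in S}\big(\psi_f+\eta(L-\xi_f)_+\big),$$
*and let $S_\psi$ be a route attaining the minimum. Then for all wire lengths $\chi\ge0$,*
$$g(\psi+2\chi)-g(\psi)\ge\mathbb E\big[\mathbf 1_{\mathcal E}\min\{\chi(S_\psi),\eta/2\}\big],$$
*where $\chi(S):=\sum_{f\in S}\chi_f$.*

**Proof:** On $\mathcal E$ the minimizer is almost surely unique. Let $\mathcal E_S\subseteq\mathcal E$ be the event that it is $S$. Take $\tau\ge0$ with $\tau\chi(S)\le\eta$. Replace $\psi$ by $\psi+\tau\chi$, and add $\tau\chi_f/\eta\le1$ to $\xi_f$ for each $f\in S$.

For $\xi\in\mathcal E_S$, this keeps the perturbed lengths on $S$ unchanged and lowers no other length. So $S$ remains the unique minimizer. The translation multiplies the density of $\xi$ by $e^{-\tau\chi(S)/\eta}$. Hence $S$ is the unique minimizer for $\psi+\tau\chi$ with probability at least $e^{-\tau\chi(S)/\eta}\Pr[\mathcal E_S]$.

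For fixed $\xi$, the minimum is a nondecreasing piecewise linear function of $\tau$. Its slope is $\chi(S)$ wherever $S$ is the unique minimizer. Therefore
$$g(\psi+2\chi)-g(\psi)\ge\sum_{S:\chi(S)>0}\Pr[\mathcal E_S]\int_0^{\min\{2,\eta/\chi(S)\}}\chi(S)e^{-\tau\chi(S)/\eta}\,d\tau .$$
The integral equals $\eta(1-e^{-\min\{2\chi(S)/\eta,1\}})$. This is at least $\min\{\chi(S),\eta/2\}$, because $1-e^{-y}\ge y/2$ on $[0,1]$. □

We now describe how routes are proposed. The algorithm keeps a vector $z\in\mathbb R^m_+$ of accumulated prices. We write $z^0,\omega^0,p^0,q^0,W^0,D^0$ for the values at the start of the current round. Let $\pi_i$ be the largest value of $q^0_i$ in the stage so far, including this round, and put $\eta_i:=4\lambda\pi_i$.

If $D$ drops to $D'$ between the starts of two rounds, the increases of the $q_i$ sum to at most $1-D'/D\le\ln(D/D')$. As rounds start only before completion,
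$$\sum_i\pi_i\le1+t+\ln m\le2t.\tag{3}$$

The *proposal* $S_i$ of net $i$ is the answer of its oracle for the wire lengths
$$\begin{cases}(z^0+p^0)\cdot a_i(f)+\eta_i(L-\xi_f)_+&\text{if $i$ is small,}\\ p^0\cdot a_i(f)&\text{if $i$ is large.}\end{cases}$$
A *candidate* is a net $i$ drawn with probability $q^0_i$, together with its proposal for fresh $\xi$. It costs one call.

For the analysis let $\varphi:=\sum_i\varphi_i$, where
$$\varphi_i(z):=\begin{cases}\mathbb E\min_S\big(z\cdot b(S)+\eta_i\sum_{f\in S}(L-\xi_f)_+\big)&\text{if $i$ is small,}\\ \sigma\min_S z\cdot b(S)&\text{if $i$ is large.}\end{cases}$$
These functions are nonnegative, concave in $z$, and nondecreasing in $z$ and in $\eta_i$. Bound each minimum by the average over $x_i^*$. By (A2) and (3) we get
$$\varphi(z)\le\sigma\lambda^*\|z\|_1+8thL\lambda\le\sigma\lambda^*\|z\|_1+\epsilon n\lambda.\tag{4}$$

**Lemma 4.** *Let $\Delta\in\mathbb R^m_+$ with $\|\Delta\|_1\le\rho$, and let $q\le2q^0$ be a probability vector. Put*
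$$A:=\sum_i\mathbb E\Big(q_i-\frac{(p^0+\Delta)\cdot b(S_i)}{\lambda}\Big)_+ .$$
*Then $\varphi(z^0+p^0+2\Delta)-\varphi(z^0)\ge\lambda(1-\epsilon-A)-\epsilon\lambda^*$.*

**Proof:** Let $X_i:=\min\{(p^0+\Delta)\cdot b(S_i),\lambda q_i\}$, so that $\sum_i\mathbb EX_i=\lambda(1-A)$. If $q_i=0$, then $X_i=0$ and we only use that $\varphi_i$ does not decrease. So let $q_i>0$.

Suppose that $i$ is small. Adding $p^0$ to $z^0$ raises $\varphi_i$ by at least $\mathbb E\,p^0\cdot b(S_i)$, since $S_i$ attains the new minimum and competes in the old one. Now apply Lemma 3 with $\psi_f=(z^0+p^0)\cdot a_i(f)$ and $\chi_f=\Delta\cdot a_i(f)$. As $\eta_i/2\ge\lambda q_i$, the total increase of $\varphi_i$ is at least
$$\mathbb E\big[p^0\cdot b(S_i)+\mathbf 1_{\mathcal E}\min\{\Delta\cdot b(S_i),\lambda q_i\}\big]\ge\mathbb E[\mathbf 1_{\mathcal E}X_i]\ge\mathbb EX_i-\epsilon\lambda q_i .$$

If $i$ is large, the increase is at least
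$$\sigma\min_Sp^0\cdot b(S)\ge p^0\cdot b(S_i)\ge X_i-\Delta\cdot b(S_i).$$
By (A3), the terms $\Delta\cdot b(S_i)$ of the large nets sum to at most $\rho K\lambda^*=\epsilon\lambda^*$. Summing over all nets gives the claim. □

By (4), such gains cannot continue for long if $\lambda$ is large.

**Lemma 5.** *Keep $\lambda\ge e^{7\epsilon}\sigma\lambda^*$ fixed and start from $z=0$. Suppose that each round adds $\sum_j\beta_j(p^0+2\Delta_j)$ to $z$, where the $\beta_j\ge0$ of the round sum to at most 1. Suppose that each $\Delta_j$, with some $q$, satisfies the hypotheses of Lemma 4, and let $A_j$ be the corresponding value of $A$. If the $\beta_j$ of all rounds sum to $n$, then $\sum_j\beta_jA_j\ge\epsilon n$.*

**Proof:** By concavity and Lemma 4, a round raises $\varphi(z)$ by at least $\sum_j\beta_j(\lambda(1-\epsilon-A_j)-\epsilon\lambda^*)$. Increasing the $\eta_i$ between rounds does not lower it. At the end $\|z\|_1\le(1+2\epsilon)n$. Comparing with (4) and dividing by $n\lambda$, we obtain
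$$1-2\epsilon-\frac1n\sum_j\beta_jA_j\le(1+3\epsilon)\frac{\sigma\lambda^*}{\lambda}\le e^{-4\epsilon}\le1-3\epsilon,$$
where the last step uses $\epsilon\le\frac18$. □

One stage of the algorithm now reads as follows.

**ROUTING STAGE**

*Input:* An accuracy $\epsilon$, a solution $x$, an estimate $\lambda\ge\lambda_0$, and an integer $J\ge1$.

*Output:* A fractional solution.

① Set $\omega_r:=1$, $t_i:=0$ and $\pi_i:=0$ for all $r$ and $i$. Set $B:=\lceil 8P/(\epsilon nJ)\rceil$.

② (New phase.) Set $z:=0$.

③ (New round.) Update $\pi$ and $\eta$. Draw $B$ independent candidates in parallel.

④ **For** $j:=1$ **to** $B$, *scan* candidate $j$:

- Set $\Delta_j:=(\omega-\omega^0)/W^0$ and $z:=z+(p^0+2\Delta_j)/B$.
- Compute $\gamma_j$ and $\theta_j$ by (2) from the current $p$ and $q$. Book the route with weight $\theta_j$.
- **If** the stage is complete, **then** return the booked solution.
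- **If** $W\ge(1+\rho)W^0$, or $D\le D^0/2$, or this phase has scanned $nB$ candidates, **then** discard the remaining candidates and go to ⑤.

⑤ **If** this phase has scanned fewer than $nB$ candidates, **then** go to ③.

⑥ **If** the advantages of this phase sum to less than $\epsilon nB/8$, **then** set $\lambda:=e^\epsilon\lambda$. **If** $\lambda$ has been raised $J$ times, **then** return $x$. Otherwise go to ②.

Outside the oracle this takes $O(m)$ operations per call and $O(k+m)$ per round. Indeed, the prices of $\mathcal M$ enter all wire lengths of a net through a single sum.

**Theorem 6.** *Let an instance satisfy (A1)–(A3), let $0<\epsilon_0\le1$, and put*
$$R:=\big(h\ln(m/\epsilon_0)+K\big)\,\big(\epsilon_0^{-2}+\ln m\big)\ln m .$$
*There is a randomized algorithm that uses $O(R)$ rounds and $O((k+m)\epsilon_0^{-2}\log m+R)$ oracle calls. With probability at least $1-1/m$, it returns a solution of load at most $(1+\epsilon_0)\sigma\lambda^*$.*

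The term $R$ in the number of calls matters only if $R$ exceeds Blankenburg's sequential bound. In every other case we match his number of calls up to a constant factor.

**Proof:** We first count the rounds of a stage. A phase that reaches ⑥ without raising $\lambda$ collects advantage at least $\epsilon nB/8\ge P/J$. By Lemma 2 there are at most $J$ such phases, and hence at most $2J+1$ phases altogether.

Each phase has one last round and at most $n$ rounds that scan all $B$ candidates. Every other round is cut short by the test on $W$ or on $D$. By (1), the first happens at most $4t/\rho\le n/2$ times in the stage. The second happens at most $3t\le n/2$ times before completion. So a stage takes
$$O(Jn)\text{ rounds and }O(JnB)=O(P/\epsilon+Jn)\text{ calls.}\tag{5}$$

Next consider a phase with $\lambda\ge e^{7\epsilon}\sigma\lambda^*$. Number its scanned candidates consecutively. Let $\bar\gamma_j$ be the expectation of $\gamma_j$ given all candidates scanned earlier. These determine the current state, and under this conditioning candidate $j$ still has the distribution from which it was drawn.

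When candidate $j$ is reached, the tests in ④ guarantee $\|\Delta_j\|_1\le\rho$ and $q\le2q^0$. Also $p\le p^0+\Delta_j$. Therefore
$$\bar\gamma_j=\sum_{i:q_i>0}\frac{q_i^0}{q_i}\,\mathbb E\Big(q_i-\frac{p\cdot b(S_i)}{\lambda}\Big)_+\ge\frac{A_j}{2}.$$
If the phase reaches ⑥, Lemma 5 with $\beta_j=1/B$ gives $\sum_j\bar\gamma_j\ge\epsilon nB/2$.

Since $e^{-\gamma}\le1-\gamma/2$ on $[0,1]$, the process $\exp\sum_j(\bar\gamma_j/2-\gamma_j)$ is a supermartingale starting at 1. If the phase raises $\lambda$, its final value exceeds $e^{\epsilon nB/8}\ge e^t$. This has probability at most $e^{-t}$. Consequently, if a stage starts with $\lambda\le\sigma\lambda^*$, then with probability at least $1-(2J+1)e^{-t}$ we have
$$\lambda\le e^{8\epsilon}\sigma\lambda^*\quad\text{throughout the stage.}\tag{6}$$

Suppose that (6) holds and that the input satisfies $e^{J\epsilon}\lambda\ge\operatorname{load}(x)$. If the stage returns $x$, then $\operatorname{load}(x)$ is at most the final $\lambda$. Otherwise Lemma 1 applies. In both cases the output has load at most $e^{10\epsilon}\sigma\lambda^*$.

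Run the first stage with $\epsilon=\frac18$, $x=x^0$, $\lambda=\lambda_0$ and $J=\lceil8\ln m\rceil$. For each further stage, halve $\epsilon$, let $x$ be the previous output, and take
$$\lambda:=\max\{\lambda_0,\ e^{-20\epsilon}\operatorname{load}(x)\},\qquad J:=20 .$$
As long as (6) holds, induction shows that each stage starts with $\lambda\le\sigma\lambda^*$ and $e^{J\epsilon}\lambda\ge\operatorname{load}(x)$.

We stop after the first stage with $\epsilon\le\epsilon_0/20$, so that $e^{10\epsilon}\le1+\epsilon_0$. The value of $t$ starts at $8+16\ln m$ and doubles from stage to stage, so the failure probabilities sum to less than $1/m$. The first stage has $Jn=O((h\log m+K)\log^2m)$. Summing (5) over the later stages gives a geometric series, and the stated bounds follow. □

Vygen derives his approximation scheme under the assumptions $\frac12\le\lambda^*\le1$ and $\Lambda\le2$, where $\Lambda$ bounds the entries of every $b(S)$. His oracles have $\sigma=1+\epsilon_2\le2$. In this setting we obtain the bound of the introduction.

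**Corollary 7.** *Assume (A1), (A2), $\frac12\le\lambda^*\le1$, $\Lambda\le2$ and $\sigma\le2$, and let $\kappa$ be the number of large nets. Then the guarantee of Theorem 6 can be attained with $O(k\epsilon_0^{-2}\log m)$ calls in*
$$O\big((h\log(m/\epsilon_0)+\kappa+1)\,\epsilon_0^{-2}\log m\big)$$
*rounds.*

**Proof:** If $h\ln(m/\epsilon_0)>k$, declare all nets large and set $h:=0$. Assumption (A3) holds with $K=\max\{1,4\kappa\}$.

Replace $\lambda_0$ by $\max\{C/m,\frac12\}$, which is still at most $\sigma\lambda^*$. Then (2) gives $\gamma\le5\theta$. The advantages in a stage thus sum to at most $10tk$, and we use this number in place of $P$ when choosing $B$.

Finally take $J=20$ in the first stage too. Twenty raises would give $\lambda\ge e^{5/2}/2>2e$, contrary to (6). So under (6) this stage returns its booked solution. The rest of the proof of Theorem 6 is unchanged. □

Suppose in addition that all oracles are exact, and that we know positive integers $h_1\ge\dots\ge h_k$ bounding the expected route sizes in some optimum solution. Let
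$$H:=\max\{j:h_j\ge j\}.\tag{7}$$
Declare the first $H$ nets large. All others have $h_i\le H$, so $O(H\epsilon_0^{-2}\log m\log(m/\epsilon_0))$ rounds suffice. Section 5 shows that $H$ is the right parameter.

## 4 Parallel Price Updates

The scan in ④ calls no oracle, but it is sequential. It can be replaced by an explicit packing program. We use the following result of Luby and Nisan [1993]. For a packing program with $N$ nonzero coefficients, feasible primal and dual solutions with values within a factor 2 can be computed in time polylogarithmic in $N$ on $O(N)$ processors.

In this section, "polylogarithmic" and $\tilde O$ refer to powers of $\log(kmK/\epsilon_0)$.

**Theorem 8.** *Under (A1)–(A3), the guarantee of Theorem 6 can be attained in $O(R)$ rounds with polylogarithmic parallel time between consecutive rounds. The number of calls is $\tilde O((k+m)\epsilon_0^{-2}+(h+K)\epsilon_0^{-3})$. The remaining work is $\tilde O(m)$ per call and $\tilde O(k+m)$ per round.*

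**Proof:** We keep the sequence of stages and change the rounds. Put
$$\epsilon':=\epsilon/5,\qquad \rho':=\rho/5,\qquad \Gamma:=t(k+m)/n,\qquad T:=(J+37)n .$$
Let $\nu$ be the number of *thresholds* $\tau\in\{\epsilon',2\epsilon',4\epsilon',\dots\}$ with $\tau\le1$. Each round draws
$$B':=\Big\lceil\frac{\nu}{\epsilon'}\Big(\Gamma\ln(k+m+1)+\ln\frac{T\nu m}{\epsilon}\Big)\Big\rceil$$
candidates. Their advantages are all computed from $p=p^0$ and $q=q^0$.

For a candidate of net $i$ with usage $b$, let $\hat b\in\mathbb R^{m+k}_+$ consist of $b/\lambda$ followed by the $i$-th unit vector. Over the candidates with $\gamma_j>0$, solve
$$\max\Big\{\sum_j\alpha_j\gamma_j\Big(\frac{q_{i_j}}{\rho'}+\frac{\|\hat b_j\|_1}{\Gamma}\Big):\ \sum_j\alpha_j\hat b_j\le\mathbf 1,\ \alpha\ge0\Big\}\tag{8}$$
and its dual within a factor 2.

*Case 1: the primal value found is at least $\frac12$.* Book all these routes at once, with weights $\theta_j:=\alpha_j\gamma_j/2$, and leave $z$ unchanged. The vector $y:=\sum_j\theta_j\hat b_j$ lists the increases of the $\ln\omega_r$ and the $t_i$. Its entries are at most $\frac12$, and by the Cauchy–Schwarz inequality
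$$y_r^2\le\Big(\sum_j\theta_j\gamma_j\hat b_{jr}\Big)\Big(\sum_j\frac{\theta_j}{\gamma_j}\hat b_{jr}\Big)\le\frac12\sum_j\theta_j\gamma_j\hat b_{jr}.$$

Let $X:=\sum_j\theta_j(1-\gamma_j/2)q_{i_j}$. Since $e^{\pm y_r}\le1\pm y_r+y_r^2$, the sum $D$ is multiplied by at most $1-X$. Likewise $W$ is multiplied by at most
$$1+\sum_j\theta_j(1+\gamma_j/2)(1-\gamma_j)q_{i_j}\le1+X .$$
So Lemma 1 applies, and on completion we return the booked solution.

The value of (8) implies $X\ge\rho'/16$ or $\|y\|_1\ge\Gamma/8$. The former occurs at most $1+32t/\rho'\le21n$ times in a stage. By (1), the latter occurs at most $16n$ times.

*Case 2: the value is less than $\frac12$.* The dual solution $\zeta\ge0$ then has $\|\zeta\|_1<1$, and every drawn candidate satisfies
$$\zeta\cdot\hat b_j\ge\gamma_j\big(q_{i_j}/\rho'+\|\hat b_j\|_1/\Gamma\big).\tag{9}$$
Let $\Delta$ be $\rho'$ times the first $m$ coordinates of $\zeta$, and add $p+2\Delta$ to $z$. After every $n$ rounds of this kind, multiply $\lambda$ by $e^\epsilon$ and reset $z:=0$. After $J$ raises, return $x$. A stage thus has at most $T$ rounds.

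We claim that, with probability at least $1-\epsilon/m$, every round of Case 2 in the stage has $A<\epsilon$ in Lemma 4.

For a threshold $\tau$, let $Z_\tau$ be the set of vectors in $\mathbb R_+^{m+k}$ whose entries are multiples of $\tau/\Gamma$ and sum to at most 1. It has at most $(k+m+1)^{\Gamma/\tau}$ members. Say that a candidate *violates* $(\tau,\zeta')$ if $\gamma\ge\tau$ and $\rho'\zeta'\cdot\hat b<\gamma q_i$.

If a random candidate violates a given pair with probability more than $\epsilon'/(\tau\nu)$, then the probability that no drawn candidate does so is at most $e^{-B'\epsilon'/(\tau\nu)}$. Take a union bound over the rounds, the thresholds and all $\zeta'\in Z_\tau$. By the choice of $B'$, with probability at least $1-\epsilon/m$ every such pair is violated by a drawn candidate. Assume this.

Round $\zeta$ down to $\zeta'\in Z_\tau$. This lowers $\zeta\cdot\hat b$ by at most $\tau\|\hat b\|_1/\Gamma$, so by (9) no drawn candidate violates $(\tau,\zeta')$. As $\zeta\ge\zeta'$, a fresh candidate violates $(\tau,\zeta)$ with probability at most $\epsilon'/(\tau\nu)$. Distinguishing $\gamma<\epsilon'$ and $\gamma\in[\tau,2\tau)$, we obtain for a fresh candidate
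$$\mathbb E\big(\gamma-\rho'\zeta\cdot\hat b/q_i\big)_+\le\epsilon'+\sum_\tau2\tau\,\frac{\epsilon'}{\tau\nu}=3\epsilon' .$$
Setting the last $k$ coordinates of $\zeta$ to zero turns the left-hand side into $A$ and increases it by at most $\rho'\le\epsilon'$. Hence $A\le4\epsilon'<\epsilon$, as claimed.

By Lemma 5, with $\beta_j=1$ in each round of Case 2, the estimate is then never raised once $\lambda\ge e^{7\epsilon}\sigma\lambda^*$. This gives (6), and the guarantee follows as in Theorem 6. The failure probabilities $\epsilon/m$ sum to less than $1/m$.

A stage makes at most $TB'$ calls, which gives the stated total. Apart from solving (8), a round needs only coordinatewise operations, prefix sums and binary searches. □

## 5 Lower Bounds

We consider randomized algorithms that know all data except the families $\mathcal Y_i$, which they access through the oracle. An algorithm has *budget* $Q$ if its calls and the trees in its output number at most $Q$ together. It *succeeds* if it outputs a fractional solution on feasible trees with the required load.

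In our instances all nets have the same family, all widths and capacities are 1, and $l=v=s=0$. In particular $\Lambda=1$.

Both proofs reveal a random instance piece by piece, following Karp, Upfal and Wigderson [1988] and Nemirovski [1994]. They share two steps.

First, we add a round in which each output tree is queried, with length 0 on its edges and 1 elsewhere. If the tree is feasible, the answer is a subset of it. Replacing the tree by the answer does not increase the load. So we may assume that the output consists of oracle answers.

Second, we fix the random bits of the algorithm and simulate it with an oracle that answers round $j$ from the first $j$ pieces only. The simulated queries of round $j$ are independent of the pieces from $j$ on. Suppose that each query gets a different answer from the true oracle with probability at most $\delta$. Then the two runs coincide with probability at least $1-Q\delta$.

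For the first bound, let $G_h$ have vertices $0,\dots,h$, with $h$ parallel edges between each two consecutive vertices. A *path* is one of the $h^h$ paths from $0$ to $h$.

**Lemma 9.** *Let $Y$ be a uniformly random path, and let $\mathcal A$ be a set of paths with $\mu:=\Pr[Y\in\mathcal A]>2e^{-h/16}$. Then $\Pr[Y\in\mathcal A\mid e\in Y]\ge\mu/4$ for more than half of the edges $e$.*

**Proof:** Suppose that the set $F$ of the other edges has $|F|\ge h^2/2$. The variable $|Y\cap F|$ is a sum of independent indicators with mean $\nu:=|F|/h\ge h/2$. By Bayes' rule, its mean given $Y\in\mathcal A$ is less than $\nu/4$. Markov's inequality and Chernoff's bound give
$$\mu/2\le\Pr[\,|Y\cap F|\le\nu/2\,]\le e^{-\nu/8}\le e^{-h/16},$$
a contradiction. □

**Theorem 10.** *Let $Q\ge h\ge2$. Consider the instances with $h$ two-terminal nets in $G_h$, exact oracles, and $\lambda^*=1$. An algorithm of budget $Q$ that attains load less than 4 with probability at least $\frac12$ on each of them needs $\Omega(h/\log Q)-O(1)$ rounds.*

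**Proof:** Put
$$g:=\lceil3\ln(8Q)\rceil,\qquad N:=128gQ,\qquad r:=\lfloor h/(16\ln N)\rfloor-1,$$
and assume $r\ge1$. The feasible paths come in $r+1$ independent pieces.

For $j\le r$, piece $j$ consists of $g$ independent groups. A group has a uniformly random *pivot* edge and $n_j:=N^{r+2-j}$ independent uniformly random paths through its pivot. Piece $r+1$ is a uniformly random partition of $G_h$ into $h$ paths.

The last piece gives $\lambda^*\le1$, and counting edges gives equality. Each of the generated paths, taken alone, is uniformly distributed. At most $2gn_j/N$ paths lie in the pieces after $j$. The oracle breaks ties by a fixed order.

Fix a query and $j\le r$. Let $\mathcal A$ consist of the first $\lceil4h^h/n_j\rceil$ paths of $G_h$ in the order of the query. As $n_j\le e^{h/16}\le h^h$, its probability $\mu$ lies in $[4/n_j,5/n_j]$, and Lemma 9 applies.

Each group of piece $j$ therefore meets $\mathcal A$ with probability at least $\frac12(1-e^{-1})>0.3$. All $g$ groups miss it with probability at most $0.7^g\le1/(8Q)$. A later piece meets $\mathcal A$ with probability at most $10g/N\le1/(8Q)$. So the true answer lies in the first $j$ pieces, except with probability $1/(4Q)$.

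Thus, with probability at least $\frac34$, an algorithm with at most $r-1$ rounds either outputs an infeasible path or uses only the first $r$ pieces. In the latter case each of its paths contains one of at most $gr$ pivots. Some pivot then has load at least $h/(gr)\ge16\ln N/g\ge4$. □

Given any list $h_1\ge\dots\ge h_k$, apply Theorem 10 to the first $H$ nets, with $H$ as in (7), and give each other net a private edge. For fixed accuracy and polynomial budget, the bound stated after Corollary 7 is therefore tight up to logarithmic factors, for every such list.

The second bound shows that short trees do not help if the oracles are only approximate. Its trees are subtrees of a star, which the model permits because it uses only edge sets.

**Theorem 11.** *Fix $\sigma>1$ and $\alpha>1$. Consider the instances with $k$ nets, $\sigma$-approximate oracles and $\frac12\le\lambda^*\le1$, in which every feasible tree has $O(\log(kQ))$ edges. An algorithm of budget $Q$ that attains load less than $\alpha\lambda^*$ with probability at least $\frac12$ on each of them needs $\Omega(k)-O(1)$ rounds. The constants depend only on $\sigma$ and $\alpha$.*

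**Proof:** Choose an integer $a\ge3$ with $(a+1)/(a-2)\le\sigma$. Put
$$T:=\lceil4\alpha\rceil a,\quad N:=4(a+T),\quad g:=\lceil3\ln(24TkQ)\rceil,\quad r:=\Big\lfloor\frac{k}{8\alpha TN^T}\Big\rfloor,$$
and $s_\ell:=(a+\ell)g$. Assume $r\ge1$. The graph is a star with $2agk$ edges. We define random edge sets, called *pools*, on levels $0,\dots,T$:

- Level 0 has $k$ pools. Each edge joins one of them, independently and uniformly.
- Each level $0<\ell<T$ has $r$ independent pools, with indices $1,\dots,r$. Each contains every edge independently with probability $N^\ell/k$.
- Level $T$ has one pool, which contains all edges.

The feasible trees are the $s_\ell$-element subsets of the pools of level $\ell$, for all $\ell$. Piece $j\le r$ consists of the pools of index $j$, and piece $r+1$ is level 0. Level $T$ is known from the start.

For a query and $\ell<T$, let $F_\ell$ be the set of the $\lfloor gk/N^\ell\rfloor$ shortest edges, with ties broken by a fixed order. Let $c_\ell$ be the largest length in $F_\ell$. A pool of level $\ell<T$ is *exposed* if it has more than $2g$ edges in $F_\ell$. An index is *good* if, for every $0<\ell<T$, its pool of level $\ell$ has at least $s_T$ edges in $F_{\ell-1}$. Note that $|F_{T-1}|\ge s_T$, because $k\ge N^T$.

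The oracle returns a shortest tree from level $T$, the exposed pools, and the pools of the first good index. If no index is good, it returns a shortest feasible tree.

This oracle is $\sigma$-approximate. A tree from a pool of level $\ell<T$ that is not exposed has length at least $(s_\ell-2g)c_\ell$. The oracle considers a tree of level $\ell+1$ of length at most $(s_\ell+g)c_\ell$.

Fix a query. A pool of level $\ell$ has at most $g$ edges in $F_\ell$ in expectation. For $0<\ell<T$, it has at least $Ng/2=2s_T$ edges in $F_{\ell-1}$ in expectation. By Chernoff's bound, the following holds except with probability $2Tke^{-g/3}$: index $j$ is good, and no pool of a later piece is exposed. The answer is then determined by the first $j$ pieces and is not from level 0.

Again by Chernoff's bound, every pool has between half and twice its expected size, except with probability $Tke^{-g/3}$. In that case level 0 contains $k$ disjoint trees, so $\lambda^*\le1$. Counting edges gives $\lambda^*\ge\frac12$. All exceptional events together have probability at most $3TkQe^{-g/3}\le\frac18$.

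Outside these events, a feasible output after at most $r-1$ rounds uses only levels $1,\dots,T$. If level $T$ carries weight at least $k/2$, the average edge load is at least $s_T/(4ag)\ge\alpha$. Otherwise, weight at least $k/2$ lies on trees with at least $ag$ edges each, inside a set of at most $4agTrN^T$ edges. The load is then at least $k/(8TrN^T)\ge\alpha$.

Conditioning on the pool sizes, we find an admissible instance on which the algorithm succeeds with probability at most $\frac17$. □

## 6 Discussion

Our algorithms return ordinary solutions of Vygen's linear program, so his randomized rounding theorem applies to them without change. The bound $h$ need not be chosen correctly either. The proofs use $x^*$ only through its load, so for any $h$ the guarantee holds relative to the best solution that obeys the size bound in (A2).

The improvement concerns parallel time. We do not reduce the order of the number of Steiner tree computations. Unlike Vygen's algorithm, ours are randomized, and we claim no dual certificate. The lower bounds concern families accessed through an oracle, and they do not exclude faster methods for special families such as all Steiner trees in a grid.

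Two questions remain. Our bounds match only for fixed accuracy, and we do not know whether the factor $\epsilon^{-2}$ in the number of rounds is necessary. Also, Theorem 11 excludes every fixed oracle error, while Theorem 6 asks for exact answers on the small nets. It would be useful to know how the tolerable error depends on $h$.
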